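# Slow Steaming without Verified Information: Sharp Limits on Reducing "Sail Fast, Then Wait" at a Single Berth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitadai et al. showed that vessels can slow down without being served later once their earliest feasible arrival times are common knowledge. This study asks how much anchorage waiting can be removed when those times are only self-reported. We keep their single berth, their common service time $\gamma$, and vessels that care only about expected service completion. At a first-come, first-served port with an everywhere positive prior density, communication lets no vessel slow down, except possibly the last.

We then allow the port to sanction missed appointments, requiring that honesty be an ex post equilibrium and that no vessel be worse off. If the port may delay a vessel by at most $D\ge1$ service times, the largest expected number of vessels removable from a queue of $Q$ is exactly $D(1-(1-1/D)^Q)$. If it may reorder vessels but never idle the berth, we determine each vessel's minimum expected wait to within $\gamma$. Under Poisson traffic, the optimal long-run mean wait at such a port tends to $3\gamma/4$ as the load rises to one, whereas the wait under information sharing alone diverges.

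## 1 Introduction

People who queue for days for scarce tickets often replace the line with a list. To keep the list honest, they call the roll from time to time. Some physical waiting survives because it serves as evidence.

A congested port has a similar problem. Under first-come, first-served (FCFS) berthing, vessels race to the anchorage and then lie idle, a practice called "Sail Fast, Then Wait" (SFTW). Kitadai et al. [1] explain it with a game in which each vessel's type is its earliest feasible arrival time. If types are common knowledge, a vessel may postpone arrival until its berth is free or its successor could arrive, whichever comes first. They call this *Green Navigation* and recommend platforms for sharing types.

Two questions remain. First, a vessel's position can be tracked, but its attainable speed is known mainly to its operator, so a platform must rely on reports. Second, Green Navigation keeps only one vessel away from the anchorage at a time, however long the queue is. We therefore ask how much waiting can be removed using reports alone, without money and without serving any vessel later.

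The contributions are as follows. All concern the single-berth model with equal service times and no fuel term in payoffs. The last three concern schemes in which honesty is an ex post equilibrium and no vessel loses relative to SFTW.

1. **Limit of communication.** At an FCFS port with an everywhere positive prior density, every vessel except possibly the last sails at full speed, whatever messages precede the voyage (Theorem 4.2).
2. **Exact value of a bounded sanction.** If the port may delay a vessel by $D\ge1$ service times, random roll calls are optimal at every type profile (Theorem 4.4). The case $D=1$ is exactly Green Navigation.
3. **Limit of reordering.** For a port that never idles, we prove a lower bound on each vessel's expected wait and attain it to within one service time (Theorem 4.6).
4. **Sharp asymptotics.** For that port and Poisson traffic of load $\rho$, the optimal long-run mean wait tends to $3\gamma/4$ as $\rho\uparrow1$. With $n$ vessels it is asymptotic to $(\gamma/4)\ln n$ at $\rho=1$, and to the fraction $(\rho-1)\ln\frac{\rho}{\rho-1}$ of the SFTW wait for $\rho>1$ (Theorem 5.1).

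Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the bounds and the schemes, and Section 5 evaluates them. Sections 6 and 7 discuss limitations and conclude. The longer proofs are in the appendices.

## 2 Literature Review

Games of arrival timing go back to Vickrey [2] and are surveyed in [3]. The closest work is [1], from which we take the game and the requirement that slowing down cost no vessel any service time. That paper compares two given information structures and does not consider how types are elicited.

Incentives to misreport feasible arrival times have been studied for airport landing slots [4, 5], where the question is how to assign slots. Sakai and Kawase [6] elicit preferred passage times at a bottleneck by means of tolls. Online mechanism design commonly assumes that an agent cannot report an arrival earlier than its true one [7]. A physical queue enforces that assumption, and our bounds measure how much of the queue is needed to do so.

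Our schemes draw on known ideas about verification. Partially verifiable claims appear in Green and Laffont [8], random audits in Border and Sobel [9], and limited penalties in Mylovanov and Zapechelnyuk [10]. Li and Chen [11] study verification in dynamic allocation without transfers, and inspections at a constant hazard rate arise in [12]. The nearest device is to deter an overstated budget by occasionally demanding it [13]. We occasionally demand the claimed speed.

In our setting, both the cost of a check and the available penalty are generated by the queue. Every vessel that slows down empties the anchorage and makes cheating more attractive to the others. We know of no earlier bounds for this problem.

## 3 Model

There are $n$ vessels and one berth, and each service takes $\gamma>0$. Vessel $i$ has a private type $t_i\ge0$ and can arrive at any time $s_i\ge t_i$. Types are pairwise distinct. A vessel with berthing time $B_i$ minimises $\mathbb E[B_i-t_i]$.

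For $x\in\mathbb R^n$ with sorted entries $x_{(1)}\le\dots\le x_{(n)}$, put $\beta_0=-\infty$ and
$$\beta_k(x)=\max\{x_{(k)},\,\beta_{k-1}(x)+\gamma\}=\max_{l\le k}\{x_{(l)}+(k-l)\gamma\}.\tag{1}$$
With arrival times $x$, the $k$-th berthing cannot precede $\beta_k(x)$. It occurs exactly then if the berth is never empty while a vessel waits. Each $\beta_k$ is nondecreasing in $x$.

Given a profile, we index vessels by *rank*, so that $t_1<\dots<t_n$, and set $t_{n+1}=\infty$. Under SFTW, vessel $i$ arrives at $t_i$ and berths at $b_i=\beta_i(t)$. Under Green Navigation it arrives at $\min\{b_i,t_{i+1}\}$, the supremum of its equilibrium set in [1].

A *scheme* has four stages.

1. Each vessel privately reports a time $r_i\ge0$.
2. The port draws an independent random variable $\omega$ and privately sends each vessel an appointment $a_i(r,\omega)\ge r_i$.
3. The vessels simultaneously choose arrival times $s_i\ge t_i$.
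4. The port assigns berthing times $B_i(r,s,\omega)\ge s_i$, at least $\gamma$ apart.

The port commits to these measurable rules. A vessel is *honest* if $r_i=t_i$ and $s_i=a_i$. A deviation may combine a false report with any response to the appointment. By the revelation principle [14], longer exchanges of messages before sailing add nothing.

**Definition 3.1.** A scheme is *admissible* if the following hold at every type profile.

- (i) No vessel gains by deviating while the others are honest, even if it knows their types.
- (ii) Honest play gives $\mathbb E B_i\le b_i$ for every $i$.

Condition (i) is ex post equilibrium, which SFTW itself satisfies. It ensures that honesty remains optimal whatever a vessel learns about its rivals' types.

**Definition 3.2.** A scheme is *non-idling* if the berth is never empty while a vessel waits. It is *FCFS* if it is non-idling and serves vessels in order of arrival, with ties broken in any way. It is *$D$-bounded* if
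$$B_i\le\beta_{\nu_i}(s)+D\gamma\quad\text{for all } i,\qquad \nu_i=\#\{l:s_l\le s_i\}.$$
These conditions apply after deviations as well.

Thus a $D$-bounded port delays no vessel by more than $D\gamma$ beyond its FCFS time, with ties resolved against the vessel.

Call a time $\tau$ *regular* if it differs from every $t_i$ and $b_i$. Under honest play, define
$$Q(\tau)=\#\{i:t_i<\tau<b_i\},\qquad Z(\tau)=\#\{i:t_i<\tau<a_i\}.$$
Here $Q$ is the SFTW queue, and $Z$ counts the vessels kept at sea by slow steaming. The total slack, in the sense of [1], is $\int Z(\tau)\,d\tau$.

Green Navigation has $Z=\min\{Q,1\}$. The berth is busy whenever $Q\ge1$, so Green Navigation saves at most $\gamma$ per vessel on average.

## 4 Equilibrium Analysis

We begin with three facts about the berth schedule.

**Lemma 4.1.**

- (a) If $x_l\le b_l$ for all $l\le k$, then $\beta_k(x)\le b_k$. Hence $t\le x\le b$ implies $\beta(x)=b$.
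- (b) In any feasible schedule, if the vessel of rank $j$ is the $p$-th to berth, then $B_j\ge b_j+(p-j)\gamma$.
- (c) Under honest play of an admissible scheme, $B=b$ and $t\le a\le b$ almost surely.

*Proof.* (a) For $l\le k$ we have $x_{(l)}\le b_l\le b_k-(k-l)\gamma$. Apply (1) and monotonicity. This argument also allows ties in $t$.

(b) We have $B_j\ge\max\{t_j,b_p\}$. If $p\ge j$, then $b_p\ge b_j+(p-j)\gamma$. If $p<j$, then (1) gives $b_j\le\max\{t_j,b_p\}+(j-p)\gamma$.

(c) Suppose $B_l=b_l$ almost surely for all $l<i$. The last of vessels $1,\dots,i$ to berth does so no earlier than $b_i$, so it must be vessel $i$. Thus $B_i\ge b_i$, and condition (ii) forces equality. Finally, $t_i\le a_i\le B_i$. ∎

By (c), an admissible scheme can change only the arrival times, and vessel $i$ waits $b_i-a_i$.

### 4.1 First-Come, First-Served Ports

The first result needs only Bayesian equilibrium and does not assume admissibility.

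**Theorem 4.2.** *Let types have a common prior whose density is positive almost everywhere on $[0,\infty)^n$, and let each vessel initially know only its own type. If honesty is a Bayesian equilibrium of an FCFS scheme, then almost surely $a_i=t_i$ for every rank $i<n$.*

A vessel can claim to be slower than it is and then sail at full speed. This never hurts it, and it gains a place whenever a predecessor slows down too much. The proof is in Appendix A. Self-reported information therefore needs the support of a sanction.

### 4.2 Ports with Bounded Delays

Fix a real number $D\ge1$ and put $c=1-1/D$, with $0^0=1$. In both constructions below, vessels are ranked by their reports, ties are broken by a fixed order, $r_{n+1}=\infty$, and $b=\beta(r)$.

**Definition 4.3 (Roll-call scheme).** Mark each rank secretly and independently with probability $1/D$. Let $J_i$ be the first marked rank above $i$, or $n+1$ if there is none. Set
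$$a_i=\min\{b_i,\,r_{J_i}\}.$$
A vessel *obeys* if $s_i=a_i$. Serve vessels in order of arrival, breaking ties first in favour of obedient vessels and then by rank. The vessel in position $p$ berths at $\beta_p(s)$ if it and all vessels ahead of it obeyed. Otherwise it berths at $\beta_p(s)+D\gamma$.

Each marked report is thus a roll call, by which all lower-ranked vessels must have arrived.

**Theorem 4.4.** *Let $D\ge1$. At every type profile and regular time $\tau$, every admissible $D$-bounded scheme satisfies*
$$\mathbb E Z(\tau)\le D\left(1-\Bigl(1-\frac1D\Bigr)^{Q(\tau)}\right).\tag{2}$$
*The roll-call scheme is admissible and $D$-bounded. It attains equality at all type profiles and regular times.*

Any vessel in the queue could be an impostor whose true type is $\tau$. Deterring these impostors gives $Q(\tau)$ inequalities, which are coupled because a detected impostor still arrives ahead of the vessels at sea. Appendix B combines the inequalities with geometric weights. Appendix C verifies the scheme.

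At $D=1$ every rank is marked, and the appointments are those of Green Navigation. A sanction of one service time therefore yields exactly the slack that [1] obtains from common knowledge. As the queue grows, the sanction $D\gamma$ keeps $D$ times as many vessels at sea.

### 4.3 Non-idling Ports

A port may be unable to commit to leaving its berth empty. Its only sanction is then to serve other vessels first, which requires them to be present.

Divide the ranks into *blocks* by cutting after each $k$ with $t_{k+1}>b_k$. These are the moments at which the SFTW anchorage empties. Within a block, $b_{k+1}=b_k+\gamma$. Let $f(i)$ be the final rank in the block of $i$, and put
$$m_i=f(i)-i,\qquad q_i=\#\{l>i:t_l\le b_i\}\le m_i,$$
$$L_i=\frac1{m_i}\sum_{l>i}(b_i-t_l)^+,\qquad \alpha_i=\max_{h\le i,\ f(h)=f(i)}\frac{q_h+1}{m_h+1}\le1.$$
We set $L_i=0$ when $m_i=0$. Note that $L_i\le b_i-t_i$.

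**Definition 4.5 (Random-rival scheme).** Compute these quantities from the reports. Draw one secret uniform variable $U\in[0,1)$ and put $J_i=i+1+\lfloor Um_i\rfloor$. Call vessel $i$ *alerted* if $U<\alpha_i$, and set
$$a_i=\begin{cases}\min\bigl\{r_{J_i},\ \max\{r_i,\,b_i-\gamma\}\bigr\}&\text{if $i$ is alerted},\\ b_i&\text{otherwise.}\end{cases}$$
A vessel is *punctual* if $s_i\le a_i$ and *late* otherwise. Whenever the berth is free, take the lowest-ranked punctual vessel present. If there is none, take the lowest-ranked late vessel present.

Under Green Navigation, a vessel races its immediate successor. Here it races a uniformly chosen later member of its block. In a long block, that rival usually cannot arrive before $b_i$. Alerts bring vessels in one slot early, so that they can take the place of a late vessel.

**Theorem 4.6.** *At every type profile, every admissible non-idling scheme satisfies*
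$$\mathbb E[b_i-a_i]\ge L_i\quad\text{for all } i.$$
*The random-rival scheme is admissible and non-idling, and satisfies*
$$\mathbb E[b_i-a_i]\le L_i+\gamma\alpha_i\le L_i+\gamma\quad\text{for all } i.$$

The lower bound holds because a non-idling port can demote an impostor only to the end of its block. It is proved in Appendix B, and the scheme is verified in Appendix D.

### 4.4 Illustrative Example

Take $\gamma=4$ hours and $t=(0,1,2,3)$, so that $b=(0,4,8,12)$. Total waiting is 18 hours under SFTW and 7 hours under Green Navigation.

Under roll calls with $D=2$, vessel 2 arrives at time 2, 3 or 4 with probabilities $\frac12,\frac14,\frac14$. Vessel 3 arrives at 3 or 8 with equal probability, and vessel 4 arrives at 12. Expected total waiting is 3.75 hours, which is optimal by Theorem 4.4.

Now suppose that the vessel reporting 1 has true type 2.5, so that honesty would berth it at 8. With probability $\frac12$ it can keep its appointment and berths at 4. Otherwise it misses the roll call at time 2 and berths no earlier than 12. The lie gains nothing.

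## 5 Evaluation under Poisson Traffic

Let the types be the first $n$ points of a Poisson process of rate $\lambda$, assigned to the vessels in random order, and put $\rho=\lambda\gamma$. Let $w_n$ be the expected wait per vessel under SFTW. Let $w_n^*$ be the infimum of the same quantity over admissible non-idling schemes.

Green Navigation leaves a wait of at least $w_n-\gamma$. By (2), an admissible $D$-bounded scheme leaves at least $w_n-D\gamma$. Reordering can do much better.

**Theorem 5.1.** *For these types, the following hold as $n\to\infty$.*

*(a) If $\rho<1$, then $w_n\to\frac{\rho\gamma}{2(1-\rho)}$ and*
$$\gamma\Lambda(\rho)\le\liminf w_n^*\le\limsup w_n^*\le\gamma\bigl(\Lambda(\rho)+\eta(\rho)\bigr),$$
*where*
$$\Lambda(\rho)=\frac12+\frac\rho4-\frac{(1-\rho)e^\rho(e^\rho-1)}{2\rho},$$
*$\eta(\rho)\le1$, and $\eta(\rho)\to0$ as $\rho\uparrow1$. In particular, both bounds are below $7\gamma/4$, and both tend to $3\gamma/4$ as $\rho\uparrow1$.*

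*(b) If $\rho=1$, then $w_n\sim\frac{2\gamma}3\sqrt{2n/\pi}$ and $w_n^*\sim\frac\gamma4\ln n$.*

*(c) If $\rho>1$, then $w_n\sim\frac{\rho-1}{2\rho}\gamma n$ and $w_n^*/w_n\to(\rho-1)\ln\frac{\rho}{\rho-1}$.*

The proof is in Appendix E. The reason for (a) is that $L_i$ is roughly $\gamma q_i^2/(2m_i)$. Near saturation, queues have order $(1-\rho)^{-1}$, while the remaining block has order $(1-\rho)^{-2}$. Congestion strengthens the sanction just fast enough to offset the longer queue.

For a sense of scale, [1] reports $\gamma=3.97$ hours and a mean wait of 100.73 hours at Port Hedland. A Poisson port with these two values has $\rho\approx0.981$. Green Navigation leaves about 97 hours of waiting there, while the non-idling optimum lies between 2.7 and 6.8 hours. This illustrates the model and is not an estimate for the actual port.

## 6 Discussion

In both constructions, every honest vessel keeps its SFTW berthing time, and no sanction is applied in equilibrium. The attainable saving is determined by what the port could do after a missed appointment.

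The results have several limitations. As in [1], vessels are indifferent between sailing and waiting, so some incentive constraints hold with equality. Fuel costs, uncertain voyage times, several berths and coalitions are not covered. The bounds in Theorems 4.4, 4.6 and 5.1 use ex post equilibrium, and a scheme tailored to one prior might do better.

The two schemes also make different practical demands. A roll-call sanction delays the vessels behind the offender, and the random-rival scheme needs the reports of a whole block in advance. Finally, at a fixed profile or a fixed load $\rho<1$, we determine the non-idling optimum only up to the stated additive term.

## 7 Conclusion

In the game of Kitadai et al., unverified reports alone leave SFTW essentially intact. With a bounded sanction, random roll calls are exactly optimal among admissible schemes, and Green Navigation is their first case. With reordering, the long-run mean wait under Poisson traffic can be kept bounded over all stable loads. Its optimal value approaches three quarters of a service time at saturation.

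## References

[1] Kitadai, A., Yoshimura, S., Nakashima, T., Torpo, N., Miratsu, R., Mizutani, N., & Nishino, N. (2026). "Sail Fast, Then Wait" in first-come, first-served port queues: Information sharing for sustainable shipping. arXiv:2602.01958.

[2] Vickrey, W. S. (1969). Congestion theory and transport investment. *American Economic Review*, 59(2).

[3] Haviv, M., & Ravner, L. (2021). A survey of queueing systems with strategic timing of arrivals. *Queueing Systems*, 99.

[4] Schummer, J., & Vohra, R. V. (2013). Assignment of arrival slots. *American Economic Journal: Microeconomics*, 5(2).

[5] Schummer, J., & Abizada, A. (2017). Incentives in landing slot problems. *Journal of Economic Theory*, 170.

[6] Sakai, T., & Kawase, R. (2026). Coarse preference reporting in the bottleneck model: Approximate strategyproofness and efficiency. arXiv:2606.17400.

[7] Hajiaghayi, M. T., Kleinberg, R., Mahdian, M., & Parkes, D. C. (2005). Online auctions with re-usable goods. *ACM Conference on Electronic Commerce*.

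[8] Green, J. R., & Laffont, J.-J. (1986). Partially verifiable information and mechanism design. *Review of Economic Studies*, 53(3).

[9] Border, K. C., & Sobel, J. (1987). Samurai accountant: A theory of auditing and plunder. *Review of Economic Studies*, 54(4).

[10] Mylovanov, T., & Zapechelnyuk, A. (2017). Optimal allocation with ex post verification and limited penalties. *American Economic Review*, 107(9).

[11] Li, Z., & Chen, X. (2026). Dynamic mechanism design without monetary transfers: A queueing theory approach. arXiv:2601.20728.

[12] Varas, F., Marinovic, I., & Skrzypacz, A. (2020). Random inspections and periodic reviews: Optimal dynamic monitoring. *Review of Economic Studies*, 87(6).

[13] Che, Y.-K., & Gale, I. (2000). The optimal mechanism for selling to a budget-constrained buyer. *Journal of Economic Theory*, 92(2).

[14] Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics*, 10(1).

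[15] Tanner, J. C. (1961). A derivation of the Borel distribution. *Biometrika*, 48.

[16] Asmussen, S. (2003). *Applied Probability and Queues* (2nd ed.). Springer.

[17] Erdős, P., & Kac, M. (1946). On certain limit theorems of the theory of probability. *Bulletin of the American Mathematical Society*, 52.

## Appendix A Proof of Theorem 4.2

**Step 1: honest play gives $B=b$ almost surely.** Let one vessel report truthfully and then arrive at its type. If this changes its arrival, it does not worsen its position and does not raise any $\beta_k$. Its berthing time is therefore no later in every realisation, and its delay is at most $(n-1)\gamma$. By equilibrium, the deviation leaves its berthing time unchanged almost surely.

Fix a realisation in which this holds for every vessel. Suppose $B_l=b_l$, and hence $a_l\le b_l$, for all ranks $l<i$. By arriving at $t_i$, vessel $i$ obtains one of the first $i$ positions. Lemma 4.1(a) then gives $B_i\le b_i$. The reverse inequality follows as in Lemma 4.1(c), and induction proves the claim.

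**Step 2: overstating.** Suppose the theorem fails. Then there are two vessels, with fixed labels $u$ and $v$, such that $t_u<\min\{a_u,t_v\}$ with positive probability. Let $v$ report $r_v=t_v+\xi$, where $\xi$ is an independent exponential variable, and arrive at $t_v$.

The report profile has a density. By Step 1, each appointment is almost surely no later than the corresponding SFTW berthing time computed from $r$. Let $j$ be the true rank of $v$. For ranks below $j$, those berthing times are the same under $r$ and $t$. Lemma 4.1(a) gives $\beta_j(s)\le b_j$.

Vessel $v$ is among the first $j$ arrivals, so it berths by $b_j$. If $t_u<t_v<a_u(r,\omega)$, it is among the first $j-1$ and berths by $b_j-\gamma$.

It remains to show that this event has positive probability. The pair $(r,t_v)$ is independent of $\omega$ and has an almost everywhere positive density on $\{0\le t_v<r_v\}$. By assumption, the interval $(r_u,\min\{a_u(r,\omega),r_v\})$ is nonempty on a set of $(r,\omega)$ of positive measure. By Fubini's theorem, it contains $t_v$ with positive probability. The deviation is strictly profitable, a contradiction. ∎

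## Appendix B Proof of the Universal Bounds in Theorems 4.4 and 4.6

Fix an admissible scheme, a profile $t$ and a regular time $\tau$. Write $Q=Q(\tau)$ and $Z=Z(\tau)$. By Lemma 4.1(c), every vessel counted in $Z$ is counted in $Q$, so we may assume $Q\ge1$. Let $j$ be the number of types below $\tau$. The queue consists of ranks $j-Q+1,\dots,j$.

**The impostor.** Take a rank $i$ in the queue and change that vessel's type to $\tau$. Its true rank becomes $j$. Since $t_i<\tau<b_i$, Lemma 4.1(a) and (c) show that honesty would berth it at $b_j$.

Let it report $t_i$ and arrive at $\max\{a_i,\tau\}$. The appointments are then those of profile $t$. If $a_i>\tau$, the port sees honest play at $t$ and berths it at $b_i$. If $a_i\le\tau$, the arrival profile $s$ still lies between $t$ and $b$, so $\beta(s)=b$. Admissibility requires its expected berthing time to be at least $b_j$.

**Bounded delays.** Put $k=j-i$ and $I_k=\mathbf 1\{a_{j-k}\le\tau\}$, so that $\sum_{k=0}^{Q-1}I_k=Q-Z$. If $I_k=0$, the impostor berths at $b_i=b_j-k\gamma$. If $I_k=1$, exactly $j-Z$ vessels arrive by $\tau$. The impostor then berths by $b_{j-Z}+D\gamma\le b_j+(D-Z)\gamma$. Hence
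$$\mathbb E\bigl[I_k(D+k-Z)\bigr]\ge k,\qquad k=0,\dots,Q-1.\tag{3}$$

Define
$$y_k=\frac{c^{Q-1-k}}{D},\qquad S(z)=\sum_{k=z}^{Q-1}y_k(D+k-z).$$
Then $S(Q)=0$, and for $0\le z<Q$,
$$S(z)-S(z+1)=Dy_z+\sum_{k>z}y_k=c^{Q-1-z}+(1-c^{Q-1-z})=1.$$
Thus $S(z)=Q-z$.

The sequence $y_k(D+k-Z)^+$ is nondecreasing in $k$, and exactly $Q-Z$ of the $I_k$ equal one. In every realisation, therefore,
$$\sum_k y_kI_k(D+k-Z)\le S(Z)=Q-Z.$$
Taking expectations and using (3) gives
$$Q-\mathbb EZ\ \ge\ \sum_k ky_k\ =\ S(0)-D\sum_ky_k\ =\ Q-D(1-c^Q).$$
This is (2).

**Non-idling ports.** Ranks $i,\dots,j$ lie in one block, because $t_j<\tau<b_i$. Put $f=f(i)$. Since $\beta(s)=b$, the port has berthed $f$ vessels by time $b_f$. No vessel of rank above $f$ can have arrived by then. The impostor therefore berths by $b_f=b_i+m_i\gamma$, and admissibility gives
$$m_i\Pr(a_i\le\tau)\ge j-i=\#\{l>i:t_l<\tau\}.$$
Integrating over $\tau\in(t_i,b_i)$ yields $m_i\,\mathbb E[b_i-a_i]\ge\sum_{l>i}(b_i-t_l)^+$. ∎

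## Appendix C Proof of Attainment in Theorem 4.4

The berthing rule is feasible. It is $D$-bounded because vessel $i$'s position is at most $\nu_i$. The appointments are nondecreasing in rank and satisfy $r\le a\le b$. If all vessels obey, they are served in rank order, and $B=b$ by Lemma 4.1(a).

Under honest play, and with $j$ as in Appendix B, a vessel $j-k$ in the queue is at sea exactly when ranks $j-k+1,\dots,j$ are unmarked. Hence
$$\mathbb EZ=\sum_{k=0}^{Q-1}c^k=D(1-c^Q).$$

Now consider a single deviator with true type $\tau$, true rank $j$ and reported rank $i$. Let $\theta$ be its berthing time under honesty, and put $X=(B_i-\theta)/\gamma$. We must show $\mathbb EX\ge0$.

Let $Y$ count the other vessels whose type is below $\tau$ and whose appointment is after $\tau$. If the deviator obeys, its position is $i$. If it disobeys, its position is at least $j-Y$, whatever arrival time it chooses. Applying Lemma 4.1(b) to the schedule before the delay is added gives
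$$X\ge i-j\ \text{ if it obeys},\qquad X\ge D-Y\ \text{ if it disobeys}.\tag{4}$$
We condition on the marks of the ranks above $i$, which determine its appointment.

**Case $i\ge j$.** The other vessels with type below $\tau$ have ranks $1,\dots,j-1$. Rank $l$ contributes to $Y$ only if ranks $l+1,\dots,j-1$ are unmarked. These marks are independent of the conditioning, so the conditional mean of $Y$ is at most $\sum_{u\ge0}c^u=D$. Both options in (4) have nonnegative conditional mean.

**Case $i<j$.** Put $k=j-i$. The other vessels with type below $\tau$ have ranks $\{1,\dots,j\}\setminus\{i\}$, and $r_j<\tau$.

For $1\le u\le k$, the highest marked rank among $i+1,\dots,j$ is $j-u+1$ with probability $c^{u-1}/D$. In that event, all ranks up to $j-u$ have appointments before $\tau$. The deviator cannot obey and $Y\le u$, so $X\ge D-u$.

With probability $c^k$, none of these ranks is marked. Obeying then gives $X\ge-k$. A rank $l<i$ contributes to $Y$ only if ranks $l+1,\dots,i$ are unmarked. The conditional mean of $Y$ is therefore at most $k+\sum_{u\ge1}c^u=k+D-1$. So disobeying also gives $X$ a conditional mean of at least $-k$.

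Since $c^{u-1}(D-u)/D=uc^u-(u-1)c^{u-1}$, we conclude that
$$\mathbb EX\ge\sum_{u=1}^k\frac{c^{u-1}}D(D-u)-kc^k=0.\qquad∎$$

## Appendix D Proof of Attainment in Theorem 4.6

The scheme is non-idling, and $r\le a\le b$. Under honest play, berthings occur at the times $b_k$ by Lemma 4.1(a). By induction, vessel $k$ is the lowest-ranked vessel present at $b_k$, so $B=b$. Moreover,
$$b_i-a_i\le(b_i-t_{J_i})^++\gamma\,\mathbf 1\{U<\alpha_i\}.$$
If $m_i\ge1$, then $J_i$ is uniform on $i+1,\dots,f(i)$, and the first term has mean $L_i$. If $m_i=0$, that term is zero. This proves the waiting bound.

For incentives, consider a deviator with true type $\tau$, true rank $j$ and reported rank $i$. All other notation refers to the reports. Suppose it berths at time $x\ge\tau$ in position $p$. By Lemma 4.1(b), it suffices to show $\mathbb Ep\ge j$. The bounds on $p$ below hold for every feasible arrival time.

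Let $k$ be the lowest rank other than $i$ that has not berthed before $x$, with $k=n+1$ if there is none. The other vessels arrive no earlier than their reports. Hence, with $b_0=-\infty$,
$$x\ge b_u+\gamma\quad\text{if at least $u$ other vessels berth before } x.\tag{5}$$

**Step 1: reduction to $i<j$.** Suppose $k<i$. Vessel $k$ has priority over the deviator, so it has not arrived by $x$. Thus
$$x<a_k\le b_k=\max\{r_k,\,b_{k-1}+\gamma\}.$$
By (5), $r_k>x\ge\tau$. This forces $j\le k<i$ and gives $p\ge k\ge j$.

If instead $k>i$, then $p\ge k-1\ge i$. Together these settle the case $i\ge j$.

From now on let $i<j$. Then $k>i$, $p\ge k-1$ and $r_j<\tau$. Put $f=f(j)$.

**Step 2: if the deviator is late and $k\le f$, then $b_k>\tau$ and vessel $k$ is not alerted.** Vessel $k$ again has priority, so $b_k\ge a_k>x\ge\tau$.

Every rank $l\le f$ satisfies $r_l\le\max\{\tau,b_{l-1}\}$. For $l\le j$ this follows from $r_j<\tau$, and for $l>j$ from the definition of a block. By (5), $x\ge b_{k-2}+\gamma$. We obtain in turn
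$$r_{k-1}\le x,\qquad b_{k-1}\le x,\qquad r_k\le x,\qquad b_k\le x+\gamma.$$
If vessel $k$ were alerted, then $a_k\le\max\{r_k,b_k-\gamma\}\le x$, a contradiction.

**Step 3: the expected position.** If $b_j<\tau$, the deviator is late because $a_i\le b_i<\tau$. Step 2 gives $k>j$, so $p\ge j$.

Otherwise, let $h\le j$ be the least rank with $b_h\ge\tau$. Since $r_j<b_h$, ranks $h,\dots,j$ share a block, and $q_l\ge j-l$ for each such rank $l$. Put $g=\max\{i,h-1\}<j$. We claim that
$$p\ge g\ \text{ always},\qquad p\ge f\ \text{ if } U<\frac{j-g}{f-g}.\tag{6}$$

Suppose $i\ge h$. Then $g=i$, and $p\ge i$ by Step 1. The threshold in (6) equals $(j-i)/m_i$, which is at most $(q_i+1)/(m_i+1)$. Below it, ranks $i,\dots,f$ are all alerted and $J_i\le j$. Hence $a_i\le r_j<\tau$, and the deviator is late. Step 2 gives $k>f$, so $p\ge f$.

Suppose $i<h$. Then $g=h-1$, and the deviator is always late because $b_i<\tau$. Step 2 gives $k\ge h$, so $p\ge g$. The threshold in (6) is at most $(q_h+1)/(m_h+1)$. Below it, ranks $h,\dots,f$ are all alerted, so again $k>f$ and $p\ge f$.

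By (6),
$$\mathbb Ep\ge g+(f-g)\frac{j-g}{f-g}=j.\qquad∎$$

## Appendix E Proof of Theorem 5.1

Put $W_i=b_i-t_i$ and $A_i=\sum_{l>i}(b_i-t_l)^+$. By Theorem 4.6,
$$\frac1n\sum_i\mathbb EL_i\ \le\ w_n^*\ \le\ \frac1n\sum_i\mathbb E[L_i+\gamma\alpha_i].\tag{7}$$
A bar denotes a quantity computed from the whole infinite Poisson sequence. Thus $m_i=\min\{\bar m_i,n-i\}$ and $A_i\le\bar A_i$.

**A conditional identity for $\rho\le1$.** The Poisson process after $t_i$ is independent of $W_i$. Given $W_i=w$, the count $\bar q_i$ is Poisson with mean $\lambda w$. Given also $\bar q_i=q\ge1$, the variable $\bar A_i$ has mean $qw/2$ and is independent of
$$\bar m_i=\min\bigl\{u\ge0:\ q+\#\{l:b_i<t_l\le b_i+u\gamma\}\le u\bigr\}.$$
This hitting time has the Borel–Tanner distribution [15],
$$\mu_q(u)=\frac qu\,\frac{e^{-\rho u}(\rho u)^{u-q}}{(u-q)!},\qquad u\ge q.$$
It is the total progeny of $q$ independent branching processes with Poisson($\rho$) offspring.

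Summing the identity $\mu_{q+1}(u)=\frac{q+1}{q\rho}\bigl(1-\frac qu\bigr)\mu_q(u)$ over $u\ge q$ gives
$$\sum_u \frac qu\,\mu_q(u)=1-\rho+\frac{\rho}{q+1}.$$
Multiply by $w/2$ and average over $q$, recalling that $\bar L_i=0$ when $q=0$. This yields
$$\mathbb E[\bar L_i\mid W_i=w]=\tfrac12\bigl[(1-\rho)w+\gamma-(\gamma+w)e^{-\lambda w}\bigr].\tag{8}$$

**Part (a).** Barred and unbarred quantities differ only within the busy period containing vessel $n$. A busy period with $M$ vessels contributes at most $2\gamma M^2$ to $\sum(L_i+\gamma\alpha_i)$, with or without bars. Busy-period sizes are i.i.d. with finite second moment, so the largest $M^2$ among the first $n$ has mean $o(n)$. We may therefore use barred quantities in (7).

The variables $W_i$ increase stochastically to the stationary M/D/1 wait $W$. The Pollaczek–Khinchine formulas [16] state that
$$\mathbb EW=\frac{\rho\gamma}{2(1-\rho)},\qquad\mathbb Ee^{-zW}=\frac{(1-\rho)z}{z-\lambda(1-e^{-z\gamma})}\quad(z>0).\tag{9}$$
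Evaluating the transform and its derivative at $z=\lambda$ gives
$$\mathbb E[(\gamma+W)e^{-\lambda W}]=(1-\rho)e^\rho(e^\rho-1)/\lambda.$$
By (8), $\mathbb E\bar L_i\to\gamma\Lambda(\rho)$.

Set $\eta(\rho)=\limsup_n\frac1n\sum_{i\le n}\mathbb E\bar\alpha_i\le1$, and fix $\varepsilon\in(0,1)$. If $\bar\alpha_i>\varepsilon$, then some $h\le i$ in the same block has $\bar m_h+1<(\bar q_h+1)/\varepsilon$. Each such $h$ accounts for at most $\bar m_h+1$ ranks $i$. Hence
$$\sum_{i\le n}\bar\alpha_i\le\varepsilon n+\sum_{h\le n}\frac{\bar q_h+1}\varepsilon\,\mathbf 1\Bigl\{\bar m_h<\frac{\bar q_h+1}\varepsilon\Bigr\}.$$

Let $\rho\ge1-\varepsilon/2$. Given $\bar q_h=q$, the variable $\bar m_h$ stochastically dominates a sum of $q$ independent total progenies with offspring mean $1-\varepsilon/2$. Each of these has mean $2/\varepsilon$. By Chernoff's lower-tail bound, the $h$-th summand has conditional mean at most $Ce^{-\sigma q}$, where $C,\sigma>0$ depend only on $\varepsilon$. Therefore
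$$\eta(\rho)\le\varepsilon+C\,\mathbb E\exp\bigl(-\lambda(1-e^{-\sigma})W\bigr).$$
By (9), the last term tends to zero as $\rho\uparrow1$. Since $\varepsilon$ is arbitrary, $\eta(\rho)\to0$.

**Part (b).** Rescale time so that $\gamma=\lambda=1$. By (1), $W_i$ is distributed as the maximum of a random walk over $i-1$ steps, each of mean zero and variance one. Hence $W_i/\sqrt i$ converges in law to the absolute value of a standard normal variable [17]. Doob's inequality gives $\mathbb EW_i^4=O(i^2)$. It follows that $\mathbb EW_i\sim\sqrt{2i/\pi}$ and $\mathbb EW_i^2\sim i$, which gives the formula for $w_n$.

Write $d=n-i$. For $d\ge1$ we have $L_i\le\bar L_i+\bar A_i/d$. By (8) and $\mathbb E[\bar A_i\mid W_i]=W_i^2/2$,
$$\mathbb EL_i\le\frac12+\frac{\mathbb EW_n^2}{2d}.$$
Use this bound for $d>\sqrt n$, and use $L_i\le W_i$ for $d\le\sqrt n$. The result is $\sum_i\mathbb EL_i\le(\frac14+o(1))\,n\ln n$.

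Conversely, $L_i\ge A_i/d$. For $w\le d$, Jensen's inequality gives
$$\mathbb E[A_i\mid W_i=w]\ge\sum_{u=1}^d(w-u)^+\ge\frac{w^2-w}2.$$
Fix $\varepsilon\in(0,\frac14)$ and take $n^{1/2+\varepsilon}\le d\le n^{1-\varepsilon}$. Then $\mathbb E[W_i^2\mathbf 1\{W_i>d\}]\le\mathbb EW_i^4/d^2=o(n)$. So $\mathbb EL_i\ge(1-o(1))\,n/(2d)$, uniformly in this range. Summing gives $\sum_i\mathbb EL_i\ge(\frac14-\varepsilon-o(1))\,n\ln n$. Let $\varepsilon\downarrow0$ and apply (7).

**Part (c).** By the strong law of large numbers, almost surely $t_l=l\gamma/\rho+o(n)$ uniformly in $l\le n$. By (1), $b_l=l\gamma+o(n)$ uniformly as well. Since $b_l\ge(l-1)\gamma$, the infinite sequence has only finitely many cuts. Hence $m_i=n-i$ for all $i$ beyond a finite random index.

Because $0\le L_i\le W_i\le n\gamma$, bounded convergence gives $w_n/(\gamma n)\to(\rho-1)/(2\rho)$ and
$$\frac1{\gamma n^2}\sum_i\mathbb EL_i\to\int_0^1\frac1{1-x}\int_x^1\Bigl(x-\frac y\rho\Bigr)^+dy\,dx=\frac1{2\rho}\int_0^1\frac{(\rho-1)^2x^2-((\rho x-1)^+)^2}{1-x}\,dx.$$
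Truncate the last integral at $1-\delta$, and substitute $z=(\rho x-1)/(\rho-1)$ in its second term. The expression becomes
$$\frac{(\rho-1)^2}{2\rho}\int_{1-\delta\rho/(\rho-1)}^{1-\delta}\frac{z^2}{1-z}\,dz,$$
which tends to $\frac{(\rho-1)^2}{2\rho}\ln\frac\rho{\rho-1}$ as $\delta\downarrow0$. Apply (7) and divide by $(\rho-1)/(2\rho)$. ∎
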